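# How Robust Is Gradient-Based Markov Subsampling? An Exact Threshold and a Golden-Ratio Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Markov subsampling (GMS) is meant to avoid outliers and to improve a crude pilot estimate safely. We ask what fraction of outliers it can withstand. For linear regression with a general random design, we find the exact fraction of corrupted responses below which a long run of GMS improves every distant pilot, with error measured by prediction on the subsample. This threshold is at most $(3-\sqrt5)/2\approx38.2\%$, with equality in the location model, and it tends to $36.0\%$ for standard Gaussian designs. Reusing the rejection counts that GMS discards brings it arbitrarily close to the optimal $50\%$. We then study finite subsamples in the location model, with each output serving as the next pilot. With subsample size $m$, outlier fraction $\varepsilon$ and order $\log m$ rounds, the worst-case error is $m^{j+o(1)}$ outside the critical values of $\varepsilon$. Here $j=\lfloor\log_\varphi\frac1{1-\varepsilon}\rfloor$ and $\varphi$ is the golden ratio.

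## Introduction

When a regression data set is too large to fit conveniently, one can fit a subsample. Informative schemes favor observations with large gradients (Zhu 2016) or large influence (Ting and Brochu 2018), and so they also favor outliers. Gong, Xi, and Xu (2020) reverse this preference. Their GMS algorithm runs a Metropolis chain that prefers small gradients at a pilot estimate, and fits least squares to the accepted points. They argue that this safely improves the pilot.

The existing guarantees for Markov subsampling do not quantify this robustness. The analysis of GMS assumes sub-Gaussian noise, and that of its Huber-loss successor assumes centered noise with a moment of order above one (Gong et al. 2021). For other samplers, there are error bounds under corrupted covariates (McWilliams et al. 2014) and under gross errors (Mittal and Chauhan 2024). There are also sufficient corruption levels for quantile Kaczmarz methods (Battaglia et al. 2026). These results do not transfer to GMS, in which observations are compared with each other, so that outliers change the weights of clean points.

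In the spirit of the breakdown point (Hampel 1971), we ask how many outliers GMS tolerates and what happens beyond that level. We give three answers.

1. The threshold for safe improvement has an exact formula, valid for any noise distribution (Theorem 1). For GMS it never exceeds $1-1/\varphi$, where $\varphi=(1+\sqrt5)/2$.
2. Weighting each accepted point by its holding time, capped at $L$, raises the threshold to $1/2-O(1/L)$ with the same chain (Corollary 1). Full-data estimators with breakdown point $1/2$ are classical (Rousseeuw 1984); the point here is that the sampler itself can approach this level.
3. With finite subsamples, GMS fails in stages. In the location model, its worst-case error gains one power of the subsample size each time the clean fraction falls below a power of $1/\varphi$ (Theorem 2).

Several ingredients come from earlier work. The description of a Metropolis chain by accepted states and geometric holding times is known (Douc and Robert 2011, Lemma 1). Comparing clean and corrupted scores at infinity is the classical method for monotone regression estimators (He et al. 1990). Kloft and Laskov (2010) study an attacker who drags a retrained centroid by repeatedly inserting points. Our lower bound also drags the estimate, but uses one fixed data set.

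The next section fixes the model. We then describe the sampler, prove the results, and close with what remains open.

## Notations and Preliminaries

Let $(x_i,e_i)$, $i=1,\dots,n$, be independent copies of $(x,e)\in\mathbb R^d\times\mathbb R$, and let
$$y_i=x_i^\top\beta^*+e_i .$$
Nothing is assumed about the noise $e$. Put $u=x/\|x\|$. For every unit vector $v$, we assume that $x^\top v\ne0$ almost surely and $\mathbb E|u^\top v|^{-1/2}<\infty$. Nondegenerate Gaussian designs qualify, as does the location model $x\equiv1$. We write $\|z\|_M^2=z^\top Mz$ and $a\vee b=\max\{a,b\}$. A prime marks an independent copy, and $\mathbb E'$ averages over that copy only.

We use a response version of the gross-error model of Huber (1964).

**Definition 1** *Each index is flagged with probability $\varepsilon=1-p\in(0,1)$, independently of everything else. A corruption replaces the flagged responses by arbitrary numbers, chosen with knowledge of the data and the pilot. Unflagged observations are called clean.*

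**Definition 2** *Fix an integer $L\ge1$ and let $h(a)=1-(1-a)^L$. For unit vectors $v,z$, put*
$$\alpha_v(x)=\mathbb E'\min\Big\{1,\frac{\|x\|\,|x^\top v|}{\|x'\|\,|x'^\top v|}\Big\},\qquad A_v(z)=p\,\mathbb E\Big[h\big(p\,\alpha_v(x)\big)\frac{(u^\top z)^2}{|u^\top v|}\Big]\in(0,\infty]. \tag{1}$$
*The amplification factor and the safety threshold are*
$$\lambda_L(\varepsilon)=\sup_{v,z}\frac{\varepsilon\,\mathbb E|u^\top z|}{\sqrt{A_v(v)A_v(z)}},\qquad \varepsilon_L=\sup\{\varepsilon:\lambda_L(\varepsilon)<1\}.$$

The ratio $\lambda_L(\varepsilon)/\varepsilon$ is positive and nondecreasing. Hence $\lambda_L<1$ below $\varepsilon_L$ and $\lambda_L>1$ above it.

We use the strong law for U-statistics with integrable kernels, and the following case of the Marcinkiewicz–Zygmund law. For i.i.d. $\xi_i\ge0$,
$$\mathbb E\,\xi_1^{1/2}<\infty\quad\Longrightarrow\quad n^{-2}\sum_{i\le n}\xi_i\to0\ \text{ almost surely}. \tag{2}$$

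## Markov Subsampling with Capped Holding Times

Given a pilot $\beta$, let $r_i=x_i^\top\beta-y_i$ be the residual and $G_i=\|x_i\|\,|r_i|$ the gradient norm. Call $\beta$ *regular* if every $G_i$ is positive. Otherwise the chain below is absorbed among the exactly fitted points.

**Algorithm 1** (pilot $\beta$, subsample size $m$, cap $L$)

1. Draw an index $Z_1$ from the law $\pi$ in (3).
2. For $t=1,\dots,m$, draw uniform candidates $j$, accepting each with probability $\min\{1,G_{Z_t}/G_j\}$, until one is accepted. Call it $Z_{t+1}$, and let $\tau_t$ be the number of candidates drawn.
3. Return a minimizer $\hat\beta$ of $\sum_{t\le m}\min\{\tau_t,L\}\,(y_{Z_t}-x_{Z_t}^\top\hat\beta)^2$.

The acceptance rate at $i$ and the invariant law of $(Z_t)$ are
$$a_i=\frac1n\sum_j\min\Big\{1,\frac{G_i}{G_j}\Big\},\qquad \pi_i=\frac{a_i}{nG_iW},\qquad\text{where } W=\frac1{n^2}\sum_{i,j}\frac1{G_i\vee G_j}. \tag{3}$$
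Indeed, the probability flow from $i$ to $j$ is $1/(n^2W(G_i\vee G_j))$, which is symmetric.

**Remark 1** *The case $L=1$ is GMS, with two conventions. A point accepted twice is counted twice, so that the subsample is a Markov chain. Burn-in is replaced by an exact draw from $\pi$, which can be computed after sorting the $G_i$.*

A small example shows where the golden ratio enters. Take $x\equiv1$ and $L=1$, with a fraction $p$ of the responses at $0$, the rest at a large value $Y$, and pilot $t>0$. As $Y\to\infty$, the acceptance rate tends to $p$ at a clean point and equals $1$ at an outlier. Outliers then have stationary probability asymptotic to $\varepsilon t/(p^2Y)$, so $\mathbb E\hat\beta\to\varepsilon t/p^2$. This is smaller than $t$ exactly when $1-p<p^2$, that is, when $p>1/\varphi$.

## Theoretical Assessment

We begin with three lemmas. The first identifies what the subsample estimates.

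**Lemma 1** *Fix a data set of full column rank and a regular pilot. As $m\to\infty$, the output of Algorithm 1 converges almost surely to $T(\beta)=\beta-H^{-1}F$, where*
$$H=\frac1n\sum_i\frac{h(a_i)}{G_i}x_ix_i^\top,\qquad F=\frac1n\sum_i\frac{h(a_i)}{G_i}r_ix_i=\frac1n\sum_ih(a_i)\operatorname{sign}(r_i)\,u_i .$$

PROOF. Given $Z_t=i$, the time $\tau_t$ is geometric with parameter $a_i$, so $\min\{\tau_t,L\}$ has mean $h(a_i)/a_i$. By the ergodic theorem, the total weight of $i$ divided by $m$ tends to $\pi_ih(a_i)/a_i$. This is proportional to $h(a_i)/G_i$, and the normal equations give the claim. ■

Up to a constant factor, $\|\beta-\beta^*\|_H^2$ is therefore the long-run squared prediction error of $\beta$ on the subsample. We measure improvement in this norm. For $d=1$ this is the same as comparing absolute errors. Write $\Delta=\beta-\beta^*$.

**Lemma 2** *Suppose that $H\succeq M\succeq0$ and $|(F-M\Delta)^\top z|\le\theta\|\Delta\|_M\|z\|_M$ for all $z$. Then*
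$$\|T(\beta)-\beta^*\|_H^2\le\|\Delta\|_H^2-(1-\theta^2)\|\Delta\|_M^2 .$$

PROOF. Let $z=H^{-1}F-\Delta=\beta^*-T(\beta)$. Then
$$\begin{aligned}\|z\|_H^2-\|\Delta\|_H^2&=2F^\top z-\|z+\Delta\|_H^2\le2F^\top z-\|z+\Delta\|_M^2\\&=2(F-M\Delta)^\top z-\|z\|_M^2-\|\Delta\|_M^2\le(\theta^2-1)\|\Delta\|_M^2 .\qquad■\end{aligned}$$

In the third lemma, candidates come from a general law $\mu$, and the averages in (3) become integrals. When $1/G$ is integrable, the accepted chain is uniformly ergodic (Deligiannidis and Lee 2018). Integrability fails in our application, so we argue directly.

**Lemma 3** *Suppose that $b>0$, $\mu(G\le b)\ge p$, and $\mu(G\le g)\le Dg/b$ for all $g>0$. Then $W\le2D/b$, and for bounded $f$ the stationary chain satisfies*
$$\operatorname{Var}\Big(\frac1m\sum_{t\le m}f(Z_t)\Big)\le\frac2m\Big(1+\frac{4D+1}p\Big)\pi(f^2).$$

PROOF. First, $W=\int_0^\infty\mu(G\le g)^2g^{-2}dg\le2D/b$.

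To bound the spectral gap, let $\mathbb E$ refer to two independent draws from $\mu$. Put $\psi=1/(G\vee b)$ and shift $f$ so that $\mathbb Ef\psi=0$. The Dirichlet form of the chain is $\mathcal E/W$, where
$$\mathcal E=\tfrac12\mathbb E\frac{(f-f')^2}{G\vee G'}\ge\tfrac b2\,\mathbb E\big[(f-f')^2\psi\psi'\big]=b\,\mathbb E\psi\;\mathbb Ef^2\psi\ge p\,\mathbb Ef^2\psi .$$

Next we bound $\mathbb E[|ff'|/(G\vee G')]$. On $\{G\vee G'>b\}$ we have $1/(G\vee G')\le\sqrt{\psi\psi'}$, so this event contributes at most $\mathbb Ef^2\psi$. On its complement, use $2|ff'|\le f^2\sqrt{G/G'}+f'^2\sqrt{G'/G}$ together with
$$\mathbb E'\frac{\sqrt{G/G'}}{G\vee G'}\le\frac Db\int_0^\infty\frac{\sqrt{G/g}}{G\vee g}\,dg=\frac{4D}b ,$$
which holds because the integrand decreases in $g$. The complement thus contributes at most $4D\,\mathbb Ef^2\psi$. Therefore
$$W\operatorname{Var}_\pi f\le\mathbb E\frac{f^2}{G\vee G'}=\mathcal E+\mathbb E\frac{ff'}{G\vee G'}\le\Big(1+\frac{4D+1}p\Big)\mathcal E .$$
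So the gap is at least $(1+(4D+1)/p)^{-1}$. For a stationary reversible chain, the variance of an $m$-step average is at most $2\operatorname{Var}_\pi f/(m\cdot\text{gap})$. ■

### The safety threshold

**Theorem 1** *Consider the model of Definition 1 and any cap $L\ge1$.*

*(a) If $\varepsilon<\varepsilon_L$, there is a constant $R$ such that, almost surely for all large $n$,*
$$\|T(\beta)-\beta^*\|_H<\|\beta-\beta^*\|_H$$
*for every corruption and every regular pilot with $\|\beta-\beta^*\|\ge R$.*

*(b) If $\varepsilon>\varepsilon_L$ and $1<\theta<\lambda_L(\varepsilon)$, then, almost surely for all large $n$, there are corruptions and arbitrarily distant regular pilots with*
$$\|T(\beta)-\beta^*\|_H>\theta\,\|\beta-\beta^*\|_H .$$

PROOF. (a) The empirical law of $(x_i,e_i,\text{flag}_i)$ converges weakly almost surely. It therefore suffices to find $R$ and a weak neighborhood of the limit law such that the conclusion holds for all data sets in that neighborhood.

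Suppose that there are none. Then there is a sequence of data sets, corruptions and regular pilots violating the conclusion, along which the empirical laws converge to the limit law, $s=\|\Delta\|\to\infty$, and $\Delta/s\to v$. All $o(1)$ terms below refer to this sequence.

Let
$$\Omega_l=\{(x,e):\|x\|\le l,\ |e|\le l,\ |x^\top v|\ge1/l\},$$
where $l$ avoids the countably many values for which the boundary has positive probability. Define $\alpha_v^l$ and $A_v^l$ as in (1), with the indicator of $\Omega_l$ inserted in both expectations. The $A_v^l$ are finite quadratic forms that increase to $A_v$.

Fix $\theta\in(\lambda_L(\varepsilon),1)$. For each unit vector $z$, the inequality
$$\varepsilon\,\mathbb E|u^\top z|+\mathbb P(\Omega_l^c)<\theta\sqrt{A_v^l(v)A_v^l(z)} \tag{4}$$
holds for large $l$. The sets of $z$ satisfying (4) are open and increase with $l$. By compactness, a single $l$ works for all unit $z$, with a positive margin.

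Let $I$ be the set of clean indices with $(x_i,e_i)\in\Omega_l$, and let $M$ be the part of $H$ contributed by $I$. Uniformly over $i\in I$,
$$G_i=(1+o(1))\,s\|x_i\|\,|x_i^\top v| .$$
Keeping only the terms $j\in I$ in (3) gives $a_i\ge p\,\alpha_v^l(x_i)-o(1)$. This is uniform over $I$ because the kernel is uniformly continuous on $\Omega_l\times\Omega_l$. Hence, uniformly over unit $z$, we have $s\|z\|_M^2\ge A_v^l(z)-o(1)$, and so
$$\|\Delta\|_M\|z\|_M\ge\sqrt{A_v^l(v)A_v^l(z)}-o(1).$$

On the other hand,
$$F-M\Delta=-\frac1n\sum_{i\in I}h(a_i)\frac{e_i}{|r_i|}u_i+\frac1n\sum_{i\notin I}h(a_i)\operatorname{sign}(r_i)u_i .$$
The first term is $O(1/s)$. Splitting the second into flagged and clean indices, and using $h\le1$, gives
$$|(F-M\Delta)^\top z|\le\varepsilon\,\mathbb E|u^\top z|+\mathbb P(\Omega_l^c)+o(1)$$
uniformly over unit $z$. By (4), Lemma 2 eventually applies, with $\|\Delta\|_M>0$. It gives strict improvement, a contradiction.

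(b) Choose unit vectors $v,z$ with $\varepsilon\,\mathbb E|u^\top z|>\theta\sqrt{A_v(v)A_v(z)}$. In particular, $A_v(z)<\infty$. Take $\beta=\beta^*+sv$, and choose the flagged responses so that $r_i=-s^2\operatorname{sign}(u_i^\top z)/\|x_i\|$.

Fix $n$ and let $s\to\infty$. The pilot is eventually regular, and flagged points eventually have $a_i=1$. For clean points,
$$a_i\to\bar a_i=\frac1n\sum_{j\text{ clean}}\min\Big\{1,\frac{\|x_i\||x_i^\top v|}{\|x_j\||x_j^\top v|}\Big\}.$$
Thus $sH\to\bar A$ and $F\to\bar Av-\bar b$, where
$$\bar A=\frac1n\sum_{i\text{ clean}}h(\bar a_i)\frac{u_iu_i^\top}{|u_i^\top v|},\qquad \bar b=\frac1n\sum_{i\text{ flagged}}\operatorname{sign}(u_i^\top z)u_i .$$
The matrix $\bar A$ is invertible for large $n$, and by Cauchy–Schwarz,
$$\frac{\|T(\beta)-\beta^*\|_H}{\|\Delta\|_H}\to\frac{\|\bar A^{-1}\bar b\|_{\bar A}}{\|v\|_{\bar A}}\ge\frac{\bar b^\top z}{\|v\|_{\bar A}\|z\|_{\bar A}} .$$

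Now let $n\to\infty$. Then $\bar b^\top z\to\varepsilon\,\mathbb E|u^\top z|$. It remains to show that $\limsup\|z\|_{\bar A}^2\le A_v(z)$; the same argument applies with $v$ in place of $z$.

Since $\min\{1,g/g'\}=\int_0^1\mathbf 1\{g'\le g/t\}\,dt$, the Glivenko–Cantelli theorem gives $\bar a_i=p\,\alpha_v(x_i)+o(1)$ uniformly. So the terms with $|u_i^\top v|\ge\eta$ converge to the corresponding part of $A_v(z)$.

In the remaining terms, bound $h(\bar a_i)$ by $L\bar a_i$ to obtain a double sum. Its diagonal vanishes by (2). Its off-diagonal part is a U-statistic whose kernel is integrable, because $h(a)\ge a$ and $A_v(z)<\infty$. The limit of this U-statistic tends to zero as $\eta\to0$. ■

In particular, below the threshold $T$ has no regular fixed point at distance $R$ or more from $\beta^*$. We now evaluate the threshold.

**Corollary 1** *For GMS, $\varepsilon_1$ is the root in $(0,1)$ of $\varepsilon=\gamma(1-\varepsilon)^2$, where*
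$$\gamma=\inf_{v,z}\frac{\sqrt{Q_v(v)Q_v(z)}}{\mathbb E|u^\top z|},\qquad Q_v(z)=\mathbb E\Big[\alpha_v(x)\frac{(u^\top z)^2}{|u^\top v|}\Big].$$

*(i) For every design, $\varepsilon_1\le(3-\sqrt5)/2$. Equality holds for $x\equiv1$.*

*(ii) If $\|x\|$ is constant, then $\gamma\ge1/\sqrt2$, so $\varepsilon_1>0.323$ in every dimension.*

*(iii) If $x\sim N(0,I_d)$, then $\gamma\to\log(1+\sqrt2)$ and $\varepsilon_1\to0.360\ldots$ as $d\to\infty$.*

*(iv) Let $\kappa=\sup_v\mathbb E[\|x\||x^\top v|]\,\mathbb E\|x\|^{-2}/\mathbb E|u^\top v|$. For every $L$,*
$$\frac12-\frac{1+\kappa}{2L}\le\varepsilon_L\le\frac12 .$$
*Here $\kappa=1$ if $\|x\|$ is constant, and $\kappa=d/(d-2)$ if $x\sim N(0,I_d)$ with $d\ge3$.*

PROOF. For $L=1$ we have $A_v=p^2Q_v$, so $\lambda_1=\varepsilon/(\gamma p^2)$. By Fatou's lemma, $Q_v(z)$ is lower semicontinuous in $(v,z)$, so $\gamma>0$. Write $U=|u^\top v|$.

(i) Taking $z=v$ and using $\alpha_v\le1$ gives $\gamma\le1$. For $x\equiv1$ we have $\alpha_v=U=1$.

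(ii) Here $\alpha_v/U=\mathbb E'[1/(U\vee U')]$. By the Cauchy–Schwarz and Jensen inequalities,
$$(\mathbb E|u^\top z|)^2\le Q_v(z)\,\mathbb E[U/\alpha_v]\le Q_v(z)\,\mathbb E[U\vee U'].$$
Also $Q_v(v)=\frac12\mathbb E[(U^2+U'^2)/(U\vee U')]\ge\frac12\mathbb E[U\vee U']$.

(iii) The norm $\|x\|$ is independent of $u$. Given $\|x\|$, the weight $\alpha_v/U$ is a nonincreasing function of $U$. So is
$$\mathbb E[(u^\top z)^2\mid U]-U^2=\frac{(1-(v^\top z)^2)(1-dU^2)}{d-1},$$
which has mean zero. Chebyshev's association inequality gives $Q_v(z)\ge Q_v(v)$, and hence $\gamma=\mathbb E[\alpha_vU]/\mathbb EU$.

As $d\to\infty$, we have $\|x\|/\sqrt d\to1$ in probability, and $\sqrt d\,U$ is bounded in $L^2$. Therefore
$$\gamma\to\frac{\mathbb E[\xi^2/(|\xi|\vee|\xi'|)]}{\mathbb E|\xi|},\qquad\xi\sim N(0,1).$$
In polar coordinates, the numerator equals $\frac12\sqrt{\pi/2}\cdot\frac4\pi\int_0^{\pi/4}\sec t\,dt=\sqrt{2/\pi}\,\log(1+\sqrt2)$. The denominator equals $\sqrt{2/\pi}$.

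(iv) Taking $z=v$ gives $\lambda_L\ge\varepsilon/p$, so $\varepsilon_L\le1/2$. For the lower bound, put $S=\mathbb E[U/h(p\alpha_v)]$. Cauchy–Schwarz gives $(\mathbb E|u^\top z|)^2\le A_v(z)S/p$. Applying this to both $z$ and $v$ yields
$$\lambda_L\le\frac\varepsilon p\,\sup_v\frac S{\mathbb EU}.$$
Since $h(a)\ge1-e^{-La}$, we have $1/h(a)\le1+1/(La)$. By Jensen's inequality, $1/\alpha_v\le1+\mathbb E[\|x\||x^\top v|]/(\|x\|^2U)$. With $c=(1+\kappa)/L$, these bounds give $\lambda_L\le(\varepsilon/p)(1+c/p)$. If $\varepsilon<(1-c)/2$, this is less than $\frac{1-c}{1+c}(1+2c)\le1$. ■

**Remark 2** *For $x\equiv1$, the threshold solves $\varepsilon=(1-\varepsilon)(1-\varepsilon^L)$. The caps $L=1,2,3,5$ give approximately $0.382$, $0.445$, $0.472$ and $0.493$. No method can tolerate $\varepsilon=1/2$. At that level the flagged responses can follow a second coefficient vector, making the two vectors interchangeable. In any norm, no output is strictly closer to both than their midpoint is.*

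**Remark 3** *If flagged covariates can also be replaced, Theorem 1 holds with $1$ in place of $\mathbb E|u^\top z|$ in Definition 2. In (a) use $|u_i^\top z|\le1$, and in (b) set the flagged covariates equal to $z$. Since $\min_v\mathbb E|u^\top v|\le d^{-1/2}$, the threshold is then at most $d^{-1/2}$ for every $L$.*

### Finite subsamples: the staircase

Theorem 1 concerns the long-run output, which is influenced by outliers at every distance. A subsample of size $m$ is unlikely to contain very distant ones. We now determine how much protection this gives in the location model $x\equiv1$.

Let $\beta_{k+1}$ be the output of GMS with pilot $\beta_k$, that is, the mean of the $m$ selected responses. If $\beta_k$ equals a response, the chain is absorbed there and $\beta_{k+1}=\beta_k$. Call a data set *$p$-clean* if at least $pn$ responses lie within distance $1$ of $\beta^*$. No stochastic model for the data is needed.

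**Theorem 2** *Let $\varphi^{-(j+1)}<p<\varphi^{-j}$ for an integer $j\ge0$. There are constants $c,C>0$, depending only on $p$, such that the following hold for all $m\ge2$, $K\ge1$ and $\delta\in(0,1)$.*

*(a) For every $p$-clean data set and every pilot with $|\beta_0-\beta^*|\le1$, with probability at least $1-\delta$,*
$$\max_{k\le K}|\beta_k-\beta^*|\le\frac{CK}\delta\Big(\frac{CmK^2}\delta\Big)^j .$$

*(b) Let $K\ge C\log m$. For every sufficiently large $n$, there is a $p$-clean data set on which, starting from $\beta_0=\beta^*$, with probability at least $1-\delta$,*
$$|\beta_K-\beta^*|\ge\Big(\frac{c\,\delta m}K\Big)^j-1 .$$

PROOF. Take $\beta^*=0$. All constants depend only on $p$.

**(a)** *Choosing a scale.* Let $\vartheta=p^{-1/(j+1)}$. Since $1<\vartheta<\varphi$, we have $\vartheta(\vartheta-1)<1$. Fix $\eta\in(0,1)$ with
$$(\vartheta-1)(\vartheta+\eta/p)\le(1-\eta)^2. \tag{5}$$
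Put $C_1=3/(\eta p^2)$, $C_2=1+C_1$ and $\Lambda=24C_2mK^2/(\eta p^2\delta)$.

Let $N(r)$ be the fraction of responses with $|y_i|\le r$. Since $N(1)\ge p$ and $N(\Lambda^{j+1})\le1$, some $r\in\{1,\Lambda,\dots,\Lambda^j\}$ satisfies $N(\Lambda r)\le\vartheta N(r)$. Write $P=N(r)\ge p$ and $R=\eta\Lambda r/3\ge r$. Call a response *core* if $|y_i|\le r$, *middle* if $r<|y_i|\le R$, and *far* otherwise.

*One round.* Consider a regular pilot with $t=|\beta|\le R$. Pairs of core points give $W\ge p^2/(t+r)$. We claim that
$$\sum_{i\text{ not far}}\pi_i(|y_i|-t)=\frac1{nW}\sum_{i\text{ not far}}a_i\frac{|y_i|-t}{G_i}\le C_1r . \tag{6}$$
Each ratio $(|y_i|-t)/G_i$ is at most $1$. If $t<2r/\eta$, the expression is therefore at most $1/W\le C_1r$.

Suppose instead that $t\ge2r/\eta$, so that $(t-r)/(t+r)\ge1-\eta$. Each core point then has $a_i\ge(1-\eta)P$ and ratio at most $-(1-\eta)$.

Each middle point has $G_i\le2R$, whereas responses with $|y|>\Lambda r$ have $G\ge2\Lambda r/3$. So a middle point has
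$$a_i\le N(\Lambda r)+\eta\le(\vartheta+\eta/p)P .$$
Middle points make up a fraction at most $(\vartheta-1)P$. By (5), the expression in (6) is nonpositive, which proves the claim.

We also have
$$\pi(\text{far})\le\frac{2(t+r)}{p^2R}. \tag{7}$$
For $t\le R/2$, this follows because far points have $G_i\ge R/2$. For $t>R/2$, the right side exceeds $1$.

*All rounds.* Let $X_k=|\beta_k|$ if no far point is selected in the first $k$ rounds, and $X_k=0$ otherwise. Until a far point is selected, $|\beta_k|\le R$ by convexity. Stationarity, the triangle inequality and (6) give
$$\mathbb E[X_{k+1}\mid\text{past}]\le X_k+C_1r .$$
This also holds at a nonregular pilot, where the iterate does not move and no far point is selected.

Thus $X_k+C_1r(K-k)$ is a nonnegative supermartingale with initial value at most $C_2rK$. By the maximal inequality, $\max_kX_k\le2C_2rK/\delta$ except with probability $\delta/2$. By (7), the probability of ever selecting a far point is at most
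$$\sum_{k<K}\frac{2m(\mathbb EX_k+r)}{p^2R}\le\frac{4C_2mK^2r}{p^2R}=\frac\delta2 .$$
Since $r\le\Lambda^j$, part (a) follows.

**(b)** The claim is trivial for $j=0$, so let $j\ge1$.

*The construction.* Choose $P_0\in(p,\varphi^{-j})$, and put $\vartheta=P_0^{-1/j}$ and $P_i=P_0\vartheta^i$. Then $P_j=1$. Since $\vartheta>\varphi$, we now have $\vartheta(\vartheta-1)>1$. So there are $\eta\in(0,1/4)$ and $c_0>0$ with
$$(1-2\eta)(P_{i+1}-P_i)P_{i+1}-P_i(P_i+4\eta)\ge c_0\qquad(0\le i<j). \tag{8}$$

Let $B=c_*\delta m/K$, where $c_*\le1$ is a small constant. We may assume that $B$ exceeds any given constant, since otherwise the claim is trivial for small enough $c$. Let $\mu$ spread mass $P_0$ uniformly on $I_0=[-1,1]$, and mass $P_i-P_{i-1}$ uniformly on
$$I_i=[(1-\eta)B^i,\,B^i],\qquad1\le i\le j .$$
We first run GMS with candidates drawn from $\mu$.

Consider a pilot $t\in[0,B^j]$ and put $b=t+1$. The density of $\mu$ at $y$ is at most $2/(\eta(1+|y|))$, which is at most $4/(\eta b)$ within distance $b/2$ of $t$. Hence $\mu(G\le g)\le8g/(\eta b)$ for all $g>0$. Also $\mu(G\le b)\ge P_0$. So Lemma 3 applies with $D=8/\eta$. Let $t'$ denote the next iterate.

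*Climbing.* Suppose that $t\le\eta B^j$. Let $i\ge0$ be the smallest integer with $t\le\eta B^{i+1}$, and put $Y=B^{i+1}$. Then $b\ge\eta Y/B$.

On $I_0,\dots,I_i$ we have $G\le2\eta Y$. On all later intervals $G\ge(1-2\eta)Y$, and on $I_{i+1}$ also $G\le Y$. The acceptance rate is therefore at most $P_i+4\eta$ on $I_0,\dots,I_i$, and at least $(1-2\eta)P_{i+1}$ on $I_{i+1}$.

Let $f(y)=(y-t)\mathbf 1\{y\le Y\}$. By (3) and (8),
$$\pi(f)=\frac1W\int_{y\le Y}a(y)\operatorname{sign}(y-t)\,d\mu\ge\frac{c_0}W,\qquad\pi(f^2)\le\frac YW .$$
The increment $t'-t$ is at least the subsample mean of $f$. By Lemma 3 and Chebyshev's inequality, this mean is at least $c_0/(2W)$, except with probability $O(YW/m)=O(B/m)$. On that event,
$$t'+1\ge(1+c_1)(t+1),\qquad c_1=c_0/(4D).$$

*Staying high.* Suppose that $\eta B^j<t\le B^j$. Then $G\le2B^j$ on the support of $\mu$, so
$$\pi(I_j)\ge\frac{1-P_{j-1}}{2B^jW}\ge\frac{(1-P_{j-1})\eta}{4D}.$$
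By Lemma 3, the fraction of the subsample lying in $I_j$ is at least half of this constant, except with probability $O(1/m)$. All responses are at least $-1$. On that event, therefore, $t'+1\ge c_2B^j\ge1$ for a constant $c_2\in(0,1)$.

In both cases $t'$ remains in $[0,B^j]$. For small $c_*$, a union bound over the $K$ rounds shows that, with probability at least $1-\delta/2$,
$$\beta_K+1\ge\min\{(1+c_1)^K,\,c_2B^j\}=c_2B^j . \tag{9}$$
The equality uses $B\le m$ and $K\ge C\log m$.

*Passing to finite data.* Put $J=mK$. The $J$ responses selected above have a joint density $q$ with respect to $\mu^{\otimes J}$. Each round contributes a factor of the form
$$\frac{a(y_1)}{G(y_1)W}\prod_{t<m}\frac{\min\{1,G(y_t)/G(y_{t+1})\}}{a(y_t)},$$
evaluated at that round's pilot and selected responses.

Now draw a data set $y_1,\dots,y_n$ independently from $\mu$. GMS selects the indices $1,\dots,J$ in this order with probability $n^{-J}q_n$, where $q_n$ is $q$ with $a$ and $W$ replaced by their empirical versions.

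Given $y_1,\dots,y_J$, the pilots along this path are fixed. They are almost surely regular because $m\ge2$. The strong laws give $q_n\to q$ almost surely, where (2) removes the diagonal terms of $W$.

Let $E$ be the event that (9) holds along this path. Summing over paths of distinct indices and using exchangeability, the probability of (9), averaged over data sets, is at least
$$\frac{n(n-1)\cdots(n-J+1)}{n^J}\,\mathbb E[q_n\mathbf 1_E].$$
By Fatou's lemma, its lower limit is at least $\mathbb E[q\mathbf 1_E]\ge1-\delta/2$. Since $P_0>p$, the data set is $p$-clean with probability tending to one. Hence, for all large $n$, some $p$-clean data set satisfies (9) with probability at least $1-\delta$. ■

**Corollary 2** *Fix $\delta$, and fix $\varepsilon=1-p$ with $p$ not a power of $1/\varphi$. If $C\log m\le K=m^{o(1)}$, then the worst-case $(1-\delta)$-quantile of $|\beta_K-\beta^*|$, over $p$-clean data sets and pilots within distance $1$ of $\beta^*$, is*
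$$m^{\lfloor\log_\varphi(1/(1-\varepsilon))\rfloor+o(1)} .$$

PROOF. The upper bound is Theorem 2(a). For $j\ge1$, the lower bound is Theorem 2(b), applied with a failure probability below $1-\delta$. For $j=0$, take the pilot and all responses equal to $\beta^*+1$. ■

**Remark 4** *The exponent rises by one at $\varepsilon\approx0.382,\ 0.618,\ 0.764,\ 0.854,\dots$ It does not change at $1/2$, since the initial pilot distinguishes the clean group from the others. The first step occurs exactly at the threshold of Corollary 1(i). The proof of Theorem 2(a) uses only the triangle inequality and convexity, so it also holds, with the same constants, for vector responses in any norm.*

## Conclusion

We determined the exact fraction of corrupted responses below which a long run of GMS improves every distant pilot. It is at most $(3-\sqrt5)/2$, and capped holding times raise it toward the optimal value $1/2$. For finite subsamples in the location model, the same constant is the first of an infinite sequence of thresholds, each of which costs one power of the subsample size.

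For $d\ge2$, Theorem 1 concerns the long-run output in the subsample's prediction norm, and we do not claim Euclidean contraction. It remains open whether the staircase extends to general designs and to caps $L>1$, and what the exact exponent is when the number of rounds grows polynomially in $m$.

## References

Battaglia, E.; Cai, J.-F.; Chen, J.; Ma, A.; Needell, D.; and Wu, T. 2026. Quantile randomized Kaczmarz for streaming linear systems with Massart noise. *arXiv:2608.27968*.

Deligiannidis, G., and Lee, A. 2018. Which ergodic averages have finite asymptotic variance? *Annals of Applied Probability* 28(4). arXiv:1606.08373.

Douc, R., and Robert, C. P. 2011. A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Annals of Statistics* 39(1):261–277.

Gong, T.; Dong, Y.; Chen, H.; Dong, B.; and Li, C. 2021. Markov subsampling based on Huber criterion. *arXiv:2112.06134*.

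Gong, T.; Xi, Q.; and Xu, C. 2020. Robust gradient-based Markov subsampling. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

Hampel, F. R. 1971. A general qualitative definition of robustness. *Annals of Mathematical Statistics* 42(6):1887–1896.

He, X.; Jurečková, J.; Koenker, R.; and Portnoy, S. 1990. Tail behavior of regression estimators and their breakdown points. *Econometrica* 58(5):1195–1214.

Huber, P. J. 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35(1):73–101.

Kloft, M., and Laskov, P. 2010. Security analysis of online centroid anomaly detection. *arXiv:1003.0078*.

McWilliams, B.; Krummenacher, G.; Lucic, M.; and Buhmann, J. M. 2014. Fast and robust least squares estimation in corrupted linear models. *arXiv:1406.3175*.

Mittal, P., and Chauhan, J. 2024. Adaptive and stratified subsampling for high-dimensional robust estimation. *arXiv:2410.12367*.

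Rousseeuw, P. J. 1984. Least median of squares regression. *Journal of the American Statistical Association* 79(388):871–880.

Ting, D., and Brochu, E. 2018. Optimal subsampling with influence functions. In *Advances in Neural Information Processing Systems*, 3650–3659.

Zhu, R. 2016. Gradient-based sampling: An adaptive importance sampling for least-squares. In *Advances in Neural Information Processing Systems*, 406–414.
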